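# Minimax Sequential Domain Adaptation by Splicing Source and Target Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares predictor for a data-scarce target domain can borrow information from a source domain that is close in Wasserstein distance. We determine how much can be borrowed. For every nondegenerate source moment matrix, radius, dimension, initial target sample size and horizon, we give an explicit formula for the minimax regret, up to constant factors. Whenever the source and the target alone are both suboptimal, the optimal rate is attained by a new family of experts, which take some entries of the moment matrix from the source and the others from the target. These experts can be aggregated without knowing the radius. We also show that robust experts built on barycentric interpolation can lose a factor proportional to the dimension, however they are tuned and aggregated.

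## 1. Introduction

When labelled data from a domain of interest are scarce, it is common to supplement them with abundant data from a related domain. We study this supervised domain adaptation problem for linear regression, with target samples that arrive one at a time. For example, a hospital that adopts a prediction model from elsewhere may measure both covariates and outcomes slightly differently. Neither the covariate distribution nor the regression function is preserved, but the two joint distributions remain close in Wasserstein distance.

Taskesen et al. (2021) approached this problem by interpolating between source and target moments, solving distributionally robust least squares problems, and aggregating the resulting experts. Their Wasserstein experts performed well in experiments, but no statistical guarantee was proved for them. This leaves two basic questions. What is the smallest achievable regret, and which experts achieve it?

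We answer both. Our method has two components.

1. **Expert generation.** We splice the source and target moment matrices in the eigenbasis of the source covariates. The target supplies only those entries that involve a direction of *small* variance.
2. **Expert aggregation.** A knockout tournament of one-dimensional regressions combines the experts.

**Contributions.**

- We determine the minimax regret for each individual source (Theorem 3.1). The constants depend only on a tail parameter, and the lower bound applies to arbitrary nonlinear forecasters.
- We identify when combining the domains pays. In a Wasserstein ball the gain can be polynomial, but it disappears once the squared radius exceeds the smallest eigenvalue of the source moment matrix. In a Kullback-Leibler ball it is never more than a constant factor.
- We give efficient experts that attain the minimax rate (Theorem 4.2), adapt to an unknown radius (Theorem 5.1), and prove that interpolation is suboptimal (Proposition 6.1).

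Section 2 sets up the problem and Section 3 states the main theorem. Sections 4 and 5 present the two components of the method. Section 6 compares it with interpolation.

**Literature Review.** The closest work is that of Nietert and Kuhn (2026), who study Wasserstein shift for vector responses *without* target samples. They compute the limit of the minimax excess risk for small radii, as do Fiechtner and Blanchet (2025). They also find minimax rates over classes of sources with a bounded condition number. For a scalar response, their rate is the small-radius, zero-sample case of our formula. Chao and Dobriban (2023) study estimation from Wasserstein-perturbed data, and Şen et al. (2026) give algorithms for intersections of ambiguity sets.

Minimax results that use both domains mostly concern other shift models. Hanneke and Kpotufe (2019) show that, under transfer exponents, the better of the two domains is already optimal. Lei et al. (2021) and Zhang et al. (2022) treat linear regression with constraints on the coefficient vectors. Xiang et al. (2026) exhibit gains over both domains in nonparametric problems. In our setting the target covariance is unknown, and it carries information about the target coefficients.

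One term of our formula has the familiar form of the minimax risk over an ellipsoid (Pinsker, 1980; Donoho et al., 1990). The proofs use the van Trees inequality (Gill and Levit, 1995), a standard stochastic approximation recursion (Moulines and Bach, 2011), and an eigenvalue bound of Mourtada (2022). Fitting along the line through two predictors is reminiscent of Audibert (2007).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2=v^\top Av$. The relations $\lesssim$, $\gtrsim$, $\asymp$ and the letters $c,C$ hide positive constants that depend only on the parameter $\kappa$ of Definition 2.1. Proofs appear in the Appendix.

## 2. Problem Statement and Background

Let $\xi=(X,Y)\in\mathbb R^d\times\mathbb R$ and $p=d+1$. A distribution $\mathbb Q$ has second moment matrix $M_{\mathbb Q}=\mathbb E_{\mathbb Q}[\xi\xi^\top]$, with covariate block $\Sigma_{\mathbb Q}$. Putting $w(\beta)=(\beta,-1)$, the expected square loss of $\beta$ is $\|w(\beta)\|^2_{M_{\mathbb Q}}$. Denote its minimizer by $\beta_{\mathbb Q}$ and its minimum by $\sigma_{\mathbb Q}^2$, and let $w_{\mathbb Q}=w(\beta_{\mathbb Q})$. The excess risk is
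$$\mathcal E_{\mathbb Q}(\beta)=\|\beta-\beta_{\mathbb Q}\|^2_{\Sigma_{\mathbb Q}}.$$
Any matrix $M\succ0$ determines $\Sigma,\beta,w,\sigma$ in the same way. Block inversion gives, for $u=(u_X,u_Y)$,
$$\|u\|^2_{M^{-1}}=\|u_X\|^2_{\Sigma^{-1}}+(w^\top u)^2/\sigma^2. \tag{1}$$

The source is summarized by a known matrix $M_{\rm S}\succ0$. We rotate the covariates so that $\Sigma_{\rm S}=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\le\dots\le\lambda_d$.

Rare events can affect the moments without appearing in the sample, so we impose a tail condition. Fix $\kappa\ge3$.

**Definition 2.1 (Regular distribution).** A distribution $\mathbb Q$ is regular if, for all $v\neq0$ and $a>0$,
$$\mathbb E_{\mathbb Q}(v^\top\xi)^4\le\kappa\|v\|_{M_{\mathbb Q}}^4,\qquad \mathbb Q\big(|v^\top\xi|\le a\|v\|_{M_{\mathbb Q}}\big)\le\kappa a .$$

Nondegenerate centered Gaussians are regular. So are all nondegenerate log-concave distributions, for a universal $\kappa$. The linear model need not be well specified.

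The Bures distance $\mathsf B(M,M')$ is the least value of $(\mathbb E\|\xi-\xi'\|^2)^{1/2}$ over random vectors with second moment matrices $M$ and $M'$. It equals the type-2 Wasserstein distance between $\mathcal N(0,M)$ and $\mathcal N(0,M')$ (Gelbrich, 1990).

**Definition 2.2 (Ambiguity set).** For $\rho\ge0$ and $\varepsilon\in[0,1]$, the set $\mathbb B_{\rho,\varepsilon}$ consists of all regular $\mathbb Q$ such that $\mathsf B(M_{\mathbb Q},M')^2\le\rho$ for some $M'$ with $(1-\varepsilon)M_{\rm S}\preceq M'\preceq(1+\varepsilon)M_{\rm S}$.

The main case is $\varepsilon=0$. A positive $\varepsilon$ accounts for error in the source moments. For instance, $N_{\rm S}\ge Cd$ centered Gaussian source samples give $\varepsilon\asymp\sqrt{d/N_{\rm S}}$ with high probability (Vershynin, 2018).

**Sequential Protocol.** All target samples are independent with law $\mathbb Q$. The forecaster starts with $N_{\rm T}$ of them. For $j=1,\dots,J$ it sees $x_j$, issues a forecast $\widehat y_j$, and then sees $y_j$. The minimax regret over a set $\mathbb B$ is
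$$\mathrm{Reg}(\mathbb B)=\inf_{\text{forecasters}}\ \sup_{\mathbb Q\in\mathbb B}\ \sum_{j=1}^J\mathbb E\big[(\widehat y_j-y_j)^2-(\beta_{\mathbb Q}^\top x_j-y_j)^2\big].$$

## 3. The Minimax Regret of Sequential Domain Adaptation

Define the sensitivity and the signal energy of direction $i$ by
$$s_i=\min\{1,\rho/\lambda_i\},\qquad b_i=\lambda_i\beta_{{\rm S},i}^2 ,$$
and let
$$V=\min_\beta\Big\{\|w(\beta)\|^2_{M_{\rm S}}+\rho\|w(\beta)\|^2\Big\}=\sigma_{\rm S}^2+\rho+\sum_{i=1}^d\frac{\rho\, b_i}{\rho+\lambda_i}. \tag{2}$$
Up to a factor 2, $V$ is the optimal value of the distributionally robust least squares problem over the Bures ball. For real $n>0$ put
$$r_{\rm shear}(n)=\rho+\sum_{i=1}^d b_i\min\Big\{s_i,\frac dn\Big\},$$
$$r_{\rm leak}(n)=V\max_{i\le d}\min\Big\{s_i,\frac in\Big\},\qquad r_{\rm mask}(n)=Vs_1\min\Big\{s_1,\frac dn\Big\},$$
and
$$r(n)=\min\Big\{V,\ \frac{Vd}{n},\ r_{\rm shear}(n)+r_{\rm leak}(n)+r_{\rm mask}(n)+\varepsilon^2V\Big\}.$$

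**Theorem 3.1 (Minimax regret).** For all $d\ge1$, $M_{\rm S}\succ0$, $\rho\ge0$, $\varepsilon\in[0,1]$, $N_{\rm T}\ge0$ and $J\ge1$,
$$\mathrm{Reg}(\mathbb B_{\rho,\varepsilon})\ \asymp\sum_{n=N_{\rm T}+1}^{N_{\rm T}+J}r(n).$$
The upper bound is attained by linear forecasts computable in polynomial time. The lower bound already holds for centered Gaussian targets.

In particular, the minimax excess risk is of order $r(n)$ with $n\ge1$ target samples, and of order $r(1)$ with none.

The first two entries in $r(n)$ correspond to the robust source predictor and to target least squares. The three named terms correspond to three ways of spending the transport budget.

- **Shear.** Each sample is displaced by an unknown linear function of its covariates. Along a direction of small variance, this displacement is visible in the covariates themselves. That is why $d/n$ is multiplied by $b_i$ rather than by the noise level.
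- **Leak.** The residual is added to covariates of small variance, which then become predictive.
- **Mask.** The weakest covariate receives a leak and is then contaminated by an unknown combination of all the others. This effect is of second order in $\rho$, so a linearization at the source misses it.

For a centered source and $\varepsilon=0$, the theorem also holds for the regular members of the Wasserstein-type ball of Taskesen et al. (2021). Indeed, they lie in $\mathbb B_{\rho,0}$ and include all its centered Gaussians. The same applies to the type-2 Wasserstein ball around $\mathcal N(0,M_{\rm S})$. Every positive definite quadratic transport cost is covered too. A substitution $(X,Y)\mapsto(AX,bY+a^\top X)$ makes the cost Euclidean and multiplies the regret by $b^2$.

**Corollary 3.2 (Limits of adaptation).** Let $\varepsilon=0$.

1. If $\rho\ge\lambda_{\min}(M_{\rm S})$, then $r(n)\asymp V\min\{1,d/n\}$.
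2. If $1\le n\le d$, then $r(n)/V\gtrsim(r(1)/V)^2$.

Thus one covariate of variance below $\rho$ removes all benefit from combining the domains. With at most $d$ target samples, adaptation can at best square the relative excess risk. Section 6 shows that this squaring occurs.

For comparison, let $\mathbb B^{\rm KL}_\rho$ contain the regular distributions whose mean $\mu$ and covariance $\Gamma$ satisfy
$$\|\mu\|^2_{M_{\rm S}^{-1}}+\mathrm{Tr}[\Gamma M_{\rm S}^{-1}]-\log\det(\Gamma M_{\rm S}^{-1})-p\le\rho .$$

**Proposition 3.3 (Kullback-Leibler ball).** We have
$$\mathrm{Reg}(\mathbb B^{\rm KL}_\rho)\asymp\sigma_{\rm S}^2\sum_{n=N_{\rm T}+1}^{N_{\rm T}+J}\min\{\rho,(1+\rho)d/n\}.$$
This rate is attained by using, at each time, either $\beta_{\rm S}$ or target least squares.

## 4. "Splice, then Descend" Strategy

We first record what each domain achieves alone.

**Proposition 4.1 (Single-domain experts).** Let $\mathbb Q\in\mathbb B_{\rho,\varepsilon}$. The ridge predictor that solves (2) has target loss at most $3V$, so $\sigma_{\mathbb Q}^2\le3V$. Least squares on $n\ge13d$ target samples has expected excess risk $\lesssim\sigma_{\mathbb Q}^2d/n$.

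To do better, note that the shift can move the covariance entry $(i,j)$ by about $\sqrt{\rho(\lambda_i+\lambda_j)}$, while its sampling error is about $\sqrt{\lambda_i\lambda_j/n}$. The target is therefore most useful when one of the two variances is small.

For $h\ge0$, let
$$k=\#\{i:i\lambda_i\le h\},\qquad \ell=\#\{i:d\lambda_i\le h\}.$$
Given a target sample $\xi$, define the spliced $d\times p$ matrix
$$\widehat M(\xi)_{ij}=\begin{cases}\xi_i\xi_j&\text{if } i\le k\text{ or }j\le\ell,\\ (M_{\rm S})_{ij}&\text{otherwise.}\end{cases}$$
Put $D=k$ if $\ell=0$, and $D=d$ otherwise. Starting from $\beta^0=\beta_{\rm S}$, the *spliced expert* makes one pass over the target samples $\xi^1,\dots,\xi^n$:
$$\beta^j=\beta^{j-1}-\gamma_j\,\Sigma_{\rm S}^{-1}\widehat M(\xi^j)\,w(\beta^{j-1}),\qquad\gamma_j=\frac{4}{j+120\kappa D}.$$
Each step costs $O(d)$ operations in the eigenbasis. As $h$ grows, the expert moves from using only source moments to using only target moments.

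**Theorem 4.2 (Spliced expert).** Suppose that $n\ge1$, $s_1\le1/900$, $\varepsilon^2\le\min\{1/900,d/n\}$ and $h\in[n\rho,2n\rho]$. Then, for every $\mathbb Q\in\mathbb B_{\rho,\varepsilon}$,
$$\mathbb E\,\mathcal E_{\mathbb Q}(\beta^n)\lesssim r_{\rm shear}(n)+r_{\rm leak}(n)+r_{\rm mask}(n)+\varepsilon^2V .$$

## 5. "Pair, then Regress" Strategy

We now remove the need to know $\rho$ and $\varepsilon$. Let $\mathcal H=\{\lambda_1/2,\lambda_1,2\lambda_1,\dots\}$, stopped at the first value that is at least $d\lambda_d$. Using the first half of the $n$ target samples, form the following experts:

- the spliced expert for each $h\in\mathcal H$;
- the source ridge predictor for each penalty in $\mathcal H$;
- target least squares and the zero vector.

There are $K\le2\log_2(d\lambda_d/\lambda_1)+8$ experts. Divide the remaining samples into $q=\lceil\log_2K\rceil$ blocks of equal size, one for each round of a tournament.

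In each round, pair the surviving experts. Replace each pair $(\beta,\beta')$ by the least squares fit on the line through $\beta$ and $\beta'$, computed on that round's block. An unpaired expert, or a pair of equal experts, advances unchanged. Let $\widehat\beta$ be the last survivor.

**Theorem 5.1 (Unknown radius).** If $n\ge Cq^2$, then simultaneously for all $\rho$, $\varepsilon$ and $\mathbb Q\in\mathbb B_{\rho,\varepsilon}$,
$$\mathbb E\,\mathcal E_{\mathbb Q}(\widehat\beta)\lesssim r(n)+\sigma_{\mathbb Q}^2\,q^2/n .$$

The number $q$ is doubly logarithmic in $d\lambda_d/\lambda_1$. If $n\rho\ge\lambda_1$, then $r(n)\ge V/n$, so not knowing the radius costs at most a factor of order $q^2$. In the sequential protocol it suffices to rerun the procedure whenever the sample size doubles.

## 6. Comparison with Interpolation

Take $d\ge2$, $\rho=1/n$, $\varepsilon=0$ and $M_{\rm S}=\mathrm{diag}(\lambda_1,1,\dots,1)$ with $1/n\le\lambda_1\le1$. Then $V\asymp1$ and $r(n)\asymp1/n+s_1\min\{s_1,d/n\}$. The table gives orders of magnitude.

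| $\lambda_1$ | Sample size | Source only, $r(1)$ | $V\min\{1,d/n\}$ | Minimax, $r(n)$ |
|---|---|---|---|---|
| $n^{-1/2}$ | $n\le d$ | $n^{-1/2}$ | $1$ | $1/n$ |
| $1/d$ | $n\ge d^2$ | $d/n$ | $d/n$ | $1/n$ |
| $1/n$ | any $n$ | $1$ | $\min\{1,d/n\}$ | $\min\{1,d/n\}$ |

Interpolation cannot realize the gain in the second row. Let $\mathcal C_n$ be the convex hull of all the convex combination experts and all the "Interpolate, then Robustify" experts of Taskesen et al. (2021), built from $n$ target samples. We allow both divergences, all interpolation weights and all radii.

**Proposition 6.1 (Suboptimality of interpolation).** Fix $d\ge2$ and a centered source with $M_{\rm S}=\mathrm{diag}(1/d,1,\dots,1)$. For all large $n$ there is a Gaussian $\mathbb Q\in\mathbb B_{1/n,0}$ such that, with probability at least a universal positive constant,
$$\mathcal E_{\mathbb Q}(\beta)\ge\frac{d}{100\,n}\qquad\text{for all }\beta\in\mathcal C_n .$$

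**Concluding Remarks.** Our results support combining the domains at the level of moments, but they show that different moments need different weights. We have not determined sharp constants, and Proposition 6.1 does not cover the "Surround, then Intersect" experts. Since part of the spliced matrix needs no labels, it would be natural to study next the value of additional unlabelled target data.

## A. Appendix

Throughout, $\delta=\sqrt\rho$ and $t=d/n$. The function $r$ is nonincreasing and constant on $(0,1]$, and $nr(n)$ is nondecreasing. If $\rho\le\lambda_1$, then (2) gives $V\asymp\sigma_{\rm S}^2+\rho\|w_{\rm S}\|^2$.

### A.1. Proofs of Section 3

By the *risk* of a prior on target distributions we mean the least average regret of a single forecast based on at most $n$ samples.

**Lemma A.1 (Bayes risk).** Let $x\mapsto E_x\in\mathbb R^{p\times p}$ be linear, with $\|E_x\|_F\le1/10$ on a box $\prod_j[-a_j,a_j]$. Fix an invertible matrix $R$ and a sign, and let $\mathbb Q_x$ be the law of $R(I+E_x)^{\pm1}\zeta$ with $\zeta\sim\mathcal N(0,I)$. Put $\beta_x=\beta_{\mathbb Q_x}$ and $f(x)=\Sigma_{\mathbb Q_0}^{1/2}\beta_x$. Let the coordinates $x_j$ be independent with densities $a_j^{-1}\cos^2(\pi x_j/2a_j)$.

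Then, for any set of indices $i\le d$ and any nonzero directions $v^i$, this prior has risk
$$\gtrsim\sum_i\frac{(\mathbb E\,\partial_{v^i}f_i(x))^2}{n\|E_{v^i}\|_F^2+\sum_j(v^i_j/a_j)^2}.$$

*Proof.* The Kullback-Leibler divergence of the law of $(I+E)\zeta$ from that of $\zeta$ is $\mathrm{Tr}E+\frac12\|E\|_F^2-\log\det(I+E)$. For $\|E\|_F\le1/10$, the power series of the logarithm bounds it by $2\|E\|_F^2$. By Pinsker's inequality and invariance under invertible maps, $\mathbb Q_x$ is within total variation distance $1/10$ of $\mathbb Q_0$, for either sign.

We first reduce to linear forecasts. Given the past samples, the forecast is a function $F$ of the new covariate. Since $\mathbb Q_x$ is Gaussian, its regret is $e^2=\mathbb E_{\mathbb Q_x}(F(X)-\beta_x^\top X)^2$. By Markov's inequality, $|F(X)-\beta_x^\top X|\le4e$ with $\mathbb Q_0$-probability at least $4/5$.

Among rational vectors $\beta$, let $\widehat\beta$ minimize, up to $\eta>0$, the $3/4$-quantile of $|F(X)-\beta^\top X|$ under $\mathbb Q_0$. This choice does not involve $x$. Comparing with rational vectors near $\beta_x$ shows that the quantile is at most $4e+\eta$. Hence $|(\widehat\beta-\beta_x)^\top X|\le8e+\eta$ with $\mathbb Q_0$-probability at least $1/2$. This variable is a centered Gaussian, so
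$$\|\Sigma_{\mathbb Q_0}^{1/2}\widehat\beta-f(x)\|\le2(8e+\eta).$$
As $\eta$ is arbitrary, it suffices to bound from below the mean squared error of estimating $f(x)$.

The law of $R_x\zeta$ has Fisher information at most $2\|R_x^{-1}\partial_vR_x\|_F^2$ in direction $v$. Here this is at most $3\|E_v\|_F^2$. The prior has information $\pi^2\sum_j(v_j/a_j)^2$. By the van Trees inequality, the mean squared error for $f_i$ is at least $(\mathbb E\,\partial_vf_i)^2$ divided by the sum of the sample information and the prior information. Take $v=v^i$ and sum over $i$. ∎

**Lemma A.2 (Shear prior).** Let $M\succ0$, and let $u_1,\dots,u_m\in\mathbb R^p$ satisfy $\alpha:=\sum_g\|u_g\|_{M^{-1}}\le1/10$. There is a prior, independent of $n$, on Gaussians $\mathcal N(0,M_x)$ with
$$(1+\alpha)^{-2}M\preceq M_x\preceq(1-\alpha)^{-2}M,\qquad\mathsf B(M_x,M)\le2\sum_g\|u_g\|.$$
For every nonzero $v\in\mathbb R^m$ and $u=\sum_gv_gu_g$, its risk is
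$$\gtrsim\frac{(w^\top u)^2}{\|v\|^2+\|u\|^2_{M^{-1}}/t}. \tag{A.1}$$

*Proof.* For $x_1,\dots,x_m\in[-d^{-1/2},d^{-1/2}]^d$, define a linear map by
$$A_x\xi=\sum_gu_g\,x_g^\top\Sigma^{-1/2}X .$$
Let $\mathbb Q_x$ be the law of $\xi'=(I+A_x)^{-1}\xi$, where $\xi\sim\mathcal N(0,M)$. The matrix $E_x=M^{-1/2}A_xM^{1/2}$ is a sum of rank-one matrices with norms $\|u_g\|_{M^{-1}}\|x_g\|$. Thus $\|E_x\|_F\le\alpha$, which gives the first bound on $M_x$. The second follows from $\xi-\xi'=A_x\xi'$.

Since $A_x$ ignores the response, $X'$ is an invertible linear function of $X$. It is therefore independent of $w^\top\xi=w^\top(I+A_x)\xi'$. This identifies the regression vector exactly:
$$\Sigma^{1/2}\beta_x=\Sigma^{1/2}\beta+\sum_g(w^\top u_g)\,x_g .$$
Let $v^i$ move the $i$th coordinate of each $x_g$ at speed $v_g$. Then $\partial_{v^i}f_i=w^\top u$ and $\|E_{v^i}\|_F=\|u\|_{M^{-1}}$. Lemma A.1 gives $d$ equal terms, whose sum is the right side of (A.1). ∎

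We will use the following special case twice. Suppose that $\mathsf B(M,M_{\rm S})\le\delta/2$ and that $e$ is a unit vector. Taking $m=1$ and $u_1=\min\{\delta/4,\,1/(10\|e\|_{M^{-1}})\}\,e$ gives a prior on $\mathbb B_{\rho,0}$ with risk
$$\gtrsim(w^\top e)^2\min\Big\{\rho,\ \frac{\min\{1,t\}}{\|e\|^2_{M^{-1}}}\Big\}. \tag{A.2}$$

**Proof of Theorem 3.1, lower bound.** A prior must be hard at all times simultaneously, although the transport budget can be spent only once. We therefore aim at a slightly smaller rate with a comparable sum.

Let $T=N_{\rm T}+J$. For $n\le T$ put $\theta=n/T$ and $\tilde r(n)=\theta\,r(\theta n)$. Then $\tilde r(n)\le V\min\{1,t\}$, and
$$\tilde r(n)\le r_{\rm mask}(n)+V\min\{\varepsilon^2,t\}+\min\{Vt,\Phi\}+V\max_i\min\{\theta s_i,i/n\}, \tag{A.3}$$
where $\Phi=\theta\rho+\sum_ib_i\min\{\theta s_i,t\}$. We construct at most four priors, depending on $T$ but not on $n$, whose risks add up to $\gtrsim\tilde r(n)$. If $\rho=0$, only Step 3 is needed, so assume $\rho>0$.

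*Step 1: the mask.* The Bures ball of radius $\delta/4$ around $M_{\rm S}$ is compact, and it is convex because couplings can be mixed. The maximum of $\|w\|_M$ over this ball is $\|w\|_{M_{\rm S}}+\delta\|w\|/4$. By Sion's minimax theorem, the ball contains a matrix with residual variance at least $V/16$. Averaging it with $M_{\rm S}$ gives a matrix $M_*\succ0$ in the ball with $\sigma_*^2\ge V/32$.

Let $(X^*,Y)\sim\mathcal N(0,M_*)$ and write $Y=\beta_*^\top X^*+\sigma_*G$. Let $G'$ be an independent standard normal variable. Define $X$ by changing only the first covariate:
$$X_1=X_1^*+\tfrac\delta8(\pm G+G').$$
The second moment matrix $M$ of $(X,Y)$ is positive definite, and $\mathsf B(M,M_{\rm S})\le\delta/2$. Its residual variance satisfies
$$\sigma^2\ge\mathrm{Var}(Y\mid X^*,\pm G+G')=\sigma_*^2/2 .$$

Condition on $X_2,\dots,X_d$, and let $\tau_*$ and $\tau$ be the conditional variances of $X_1^*$ and $X_1$. Then
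$$\tau=\tau_*+\rho/32\lesssim\lambda_1+\rho\lesssim\rho/s_1 .$$
The conditional covariance of $X_1$ and $Y$ is $\tau\beta_1=\tau_*\beta_{*,1}\pm\delta\sigma_*/8$. Choose the sign so that its absolute value is at least $\delta\sigma_*/8$. Then $\rho\beta_1^2\gtrsim Vs_1^2$ and $\tau\beta_1^2\gtrsim Vs_1$.

By (1), $\|e_1\|^2_{M^{-1}}=1/\tau+\beta_1^2/\sigma^2$, so $\beta_1^2/\|e_1\|^2_{M^{-1}}\gtrsim Vs_1$. Now (A.2) with $e=e_1$ gives risk $\gtrsim r_{\rm mask}(n)$.

If $\rho\ge\lambda_1$, then $r_{\rm mask}(n)=V\min\{1,t\}$, and this prior suffices. Assume from now on that $\rho<\lambda_1$.

*Step 2: small source noise.* Suppose that $\sigma_{\rm S}^2\le\rho\|w_{\rm S}\|^2$. Put $e=w_{\rm S}/\|w_{\rm S}\|$ and $M=M_{\rm S}+\frac\rho4ee^\top$. Then $\mathsf B(M,M_{\rm S})\le\delta/2$ and $\|e\|^2_{M^{-1}}\le4/\rho$. Since $M\succeq M_{\rm S}$,
$$\lambda_1\|\beta-\beta_{\rm S}\|^2\le\|w_{\rm S}\|_M^2-\sigma^2\le\rho\|w_{\rm S}\|^2/4 .$$
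Hence $w^\top e\ge\|w_{\rm S}\|/2$. By (A.2) the risk is $\gtrsim\rho\|w_{\rm S}\|^2\min\{1,t\}\asymp V\min\{1,t\}$, which suffices.

Assume from now on that $\sigma_{\rm S}^2>\rho\|w_{\rm S}\|^2$. Then $V\asymp\sigma_{\rm S}^2$, and (1) gives $M_{\rm S}^{-1}\preceq(2/\rho)I$.

*Step 3: source error.* Apply Lemma A.2 with $M=M_{\rm S}$ and $u_1=\varepsilon\sigma_{\rm S}e_p/10$, so that $\alpha=\varepsilon/10$. The prior lies in $\mathbb B_{0,\varepsilon}$ and has risk $\gtrsim V\min\{\varepsilon^2,t\}$.

*Step 4: shears at all scales.* Put $\lambda_p=\infty$ and $\bar\lambda=\rho T/d$. Place the index $i\le p$ in group $0$ if $\lambda_i>\bar\lambda$, and in group $g\ge1$ if $4^{-g}\bar\lambda<\lambda_i\le4^{1-g}\bar\lambda$. Let $w^g$ be the restriction of $w_{\rm S}$ to group $g$, and discard the groups with $w^g=0$.

Apply Lemma A.2 with $M=M_{\rm S}$ and
$$u_g=\delta_g\,w^g/\|w^g\|,\qquad\delta_g=2^{-g/2}\delta/100 .$$
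Since $\sum_g\delta_g\le\delta/25$, we have $\alpha\le1/10$, and the prior lies in $\mathbb B_{\rho,0}$. Define
$$c_g=\Big(\frac1{\delta_g^2}+\frac{4^g}{\bar\lambda t}\Big)^{-1},\qquad v_g=\frac{c_g\|w^g\|}{\delta_g},\qquad S=\sum_gc_g\|w^g\|^2 .$$
Then $w_{\rm S}^\top u=S$. By (1), the denominator of (A.1) is at most $S+S^2/(\sigma_{\rm S}^2t)$. So the risk is $\gtrsim\min\{S,Vt\}$.

Since $\bar\lambda t=\rho/\theta$, the number $2^{-g}\rho$ is the geometric mean of $\theta\rho$ and $4^{-g}\bar\lambda t$. Therefore $c_g\gtrsim\min\{\theta\rho,4^{-g}\bar\lambda t\}$. It follows that $c_g\gtrsim\min\{\theta\rho,\lambda_it\}$ for each $i$ in group $g$, including $g=0$. Hence $S\gtrsim\Phi$, which accounts for the third term of (A.3).

*Step 5: the leak.* Let $i_0\ge0$ be the largest index with $b_1,\dots,b_{i_0}\le\sigma_{\rm S}^2$. For $i>i_0$,
$$\sigma_{\rm S}^2\min\{\theta s_i,i/n\}\le\min\big\{Vt,\ b_{i_0+1}\min\{\theta s_{i_0+1},t\}\big\}\le\min\{Vt,\Phi\},$$
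so Step 4 covers these indices.

Let $i_1=\#\{i:s_i\ge i/T\}$ and $m=\min\{i_0,i_1+1\}$. For $i>i_1$ we have $\min\{\theta s_i,i/n\}=\theta s_i$, which is nonincreasing in $i$. It thus remains to treat the indices $i\le m$.

Let $x\in\mathbb R^d$ be supported on these indices, with $|x_i|\le a_i$, where
$$a_i^2=\frac1{600}\min\Big\{\frac{s_i}i,\ \sqrt{\frac{s_i}{iT}}\Big\}.$$
Because $s_iT\ge i_1$ for $i\le i_1$,
$$\|\Sigma_{\rm S}^{1/2}x\|^2\le\frac\rho{600}\Big(1+\sum_{i\le i_1}(i\,i_1)^{-1/2}\Big)\le\frac\rho{200}.$$
Put $y(x)=\beta_{\rm S}^\top\Sigma_{\rm S}^{1/2}x/\sigma_{\rm S}$. Our standing assumptions give $\|x\|^2\le1/200$ and $y(x)^2\le1/200$.

For $(X,Y)\sim\mathcal N(0,M_{\rm S})$ and $G=(Y-\beta_{\rm S}^\top X)/\sigma_{\rm S}$, let $\mathbb Q_x\in\mathbb B_{\rho,0}$ be the law of $(X',Y)$, where $X'=X+\Sigma_{\rm S}^{1/2}xG$. In the coordinates $(\Sigma_{\rm S}^{-1/2}X',(Y-\beta_{\rm S}^\top X')/\sigma_{\rm S})$, this is the law of $(I+E_x)\zeta$. The last column of $E_x$ is $(x,-y(x))$, and its other columns vanish. Thus $\|E_x\|_F\le1/10$, and $\|E_{e_i}\|_F^2=1+b_i/\sigma_{\rm S}^2\le2$ for $i\le m$.

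The normal equations give $f(x)-f(0)=\sigma_{\rm S}(1-y(x))\,x/(1+\|x\|^2)$. Hence
$$\partial_if_i=\frac{\sigma_{\rm S}}{1+\|x\|^2}\Big[(1-y(x))\Big(1-\frac{2x_i^2}{1+\|x\|^2}\Big)-y(x_ie_i)\Big]\ge\frac{\sigma_{\rm S}}2 .$$
Note that $\sqrt{s_i/(iT)}$ is the geometric mean of $\theta s_i/i$ and $1/n$. By Lemma A.1, the risk is therefore
$$\gtrsim V\sum_{i\le m}\min\Big\{\frac{\theta s_i}i,\frac1n\Big\}\ge V\max_{i\le m}\min\Big\{\theta s_i,\frac in\Big\},$$
where the last step uses that the summands are nonincreasing. All terms of (A.3) are now covered.

*Step 6: summation.* Averaging the priors gives $\mathrm{Reg}(\mathbb B_{\rho,\varepsilon})\gtrsim\sum_{n=N_{\rm T}+1}^T\tilde r(n)$. Extend $\tilde r(z)=(z/T)\,r(z^2/T)$ to real $z>0$. Then $z\tilde r(z)$ is nondecreasing, and $\tilde r$ is nondecreasing on $(0,1]$. So $\tilde r(z)\le2\tilde r(n)$ for $z\in(n-1,n]$. Substituting $y=z^2/T$, we obtain
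$$\sum_{n=N_{\rm T}+1}^Tr(n)\le\int_{N_{\rm T}^2/T}^Tr(y)\,dy=2\int_{N_{\rm T}}^T\tilde r(z)\,dz\le4\sum_{n=N_{\rm T}+1}^T\tilde r(n).$$
This proves the lower bound. ∎

**Proof of Theorem 3.1, upper bound.** We use the results of Section 4, which are proved independently below.

With $n\ge1$ samples, Proposition 4.1 achieves excess risk $\lesssim V\min\{1,t\}$. If the conditions on $s_1$ and $\varepsilon$ in Theorem 4.2 fail, then $r(n)\gtrsim V\min\{1,t\}$, and this suffices. Otherwise, we add the spliced expert with $h=n\rho$ and use whichever of the three experts has the smallest bound. In both cases the excess risk is $\lesssim r(n)\le2r(n+1)$.

With no samples, use $\beta_{\rm S}$ if $s_1,\varepsilon^2\le1/900$, and the ridge predictor otherwise. By (A.6) below and Proposition 4.1, the excess risk is $\lesssim r(1)$. Summing over time completes the proof. ∎

**Proof of Corollary 3.2.** For the first claim, (1) shows that either $\rho\ge\lambda_1/2$, or $\rho<\lambda_1/2$ and $\rho\|w_{\rm S}\|^2\ge\sigma_{\rm S}^2/2$. In the first case $r_{\rm mask}(n)\gtrsim V\min\{1,t\}$. In the second, $r_{\rm shear}(n)\ge\rho\|w_{\rm S}\|^2\min\{1,t\}\gtrsim V\min\{1,t\}$.

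For the second claim, put $a=r_{\rm shear}(1)/V\le2$. Then $r(1)/V\le\min\{1,a+2s_1\}$, while $r(n)/V\ge\min\{1,a+s_1^2\}$ for $n\le d$. ∎

**Proof of Proposition 3.3.** Since $z-1-\log z\ge(\sqrt z-1)^2$, every $\mathbb Q\in\mathbb B^{\rm KL}_\rho$ has $M_{\mathbb Q}\preceq3(1+\rho)M_{\rm S}$. If $\rho\le1/16$, the same inequality gives $\mathbb B_\rho^{\rm KL}\subseteq\mathbb B_{0,3\sqrt\rho}$, and the upper bound of Theorem 3.1 applies. Its ridge and spliced experts both equal $\beta_{\rm S}$ in this case. If $\rho>1/16$, then $\beta_{\rm S}$ has loss $\lesssim\rho\sigma_{\rm S}^2$, and Lemma A.3 below bounds the risk of least squares.

For the lower bound, take $M=M_{\rm S}+\frac\rho4\sigma_{\rm S}^2e_pe_p^\top$, so that $\sigma^2=(1+\rho/4)\sigma_{\rm S}^2$. Apply Lemma A.2 with $u_1=\alpha\sigma e_p$ and $\alpha=\min\{1,\sqrt\rho\}/10$. Only the conditional law of $Y$ differs from that under $\mathcal N(0,M_{\rm S})$, and the divergence is at most $\rho/4+\alpha^2(1+\rho/4)\le\rho$. At every time, the risk is $\gtrsim\sigma^2\min\{\alpha^2,t\}\asymp\sigma_{\rm S}^2\min\{\rho,(1+\rho)t\}$. ∎

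### A.2. Proofs of Section 4

**Lemma A.3 (Least squares).** Let $\mathbb Q$ be regular. Let $F\in\mathbb R^m$ consist of linearly independent linear functions of $\xi$, and let $R$ be another linear function of $\xi$. Put $\sigma^2=\min_a\mathbb E(R-a^\top F)^2$. The least squares fit of $R$ on $F$ from $n\ge13m$ samples has expected loss at most $(1+Cm/n)\sigma^2$.

*Proof.* Normalize so that $\mathbb E FF^\top=I$, and let $S_n$ be the empirical version of this matrix. Under the second condition of Definition 2.1, Theorem 4 of Mourtada (2022) states that
$$\mathbb P(\lambda_{\min}(S_n)\le a)\le(C'a)^{n/6}\qquad\text{for }n\ge6m,\ a\in(0,1),$$
where $C'\ge1$ depends only on $\kappa$. Put $a=1/(2C')$.

Let $U_i$ be the population residual of sample $i$, and $g=n^{-1}\sum_iF_iU_i$. The excess loss is $\|S_n^{-1}g\|^2$, and the fourth moment condition gives $\mathbb E\|g\|^2\le\kappa\sigma^2m/n$. The event $\lambda_{\min}(S_n)>a/2$ thus contributes $\lesssim\sigma^2m/n$.

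On its complement, use
$$\|S_n^{-1}g\|^2\le\lambda_{\min}(S_n)^{-1}\,n^{-1}\sum_iU_i^2 .$$
Let $\Lambda_i$ be the smallest eigenvalue of the empirical matrix computed without sample $i$. It is independent of $U_i$, and $\lambda_{\min}(S_n)\ge\Lambda_i/2$. So the complement contributes at most $2\sigma^2\,\mathbb E[\Lambda_1^{-1}\mathbf 1\{\Lambda_1\le a\}]$. Since $(n-1)/6\ge2$, summing the tail bound over dyadic ranges of $\Lambda_1$ bounds this by $C\sigma^22^{-(n-1)/6}\lesssim\sigma^2/n$. ∎

**Proof of Proposition 4.1.** Take $M'$ as in Definition 2.2. Take random vectors $\xi=\xi'+\Delta$ and $\xi'$ with second moment matrices $M_{\mathbb Q}$ and $M'$, and with $\mathbb E\|\Delta\|^2\le\rho$. By Minkowski's inequality,
$$\|v\|_{M_{\mathbb Q}}\le\sqrt2\|v\|_{M_{\rm S}}+\delta\|v\|. \tag{A.4}$$
The target loss of any $\beta$ is thus at most three times its objective value in (2). The claim about least squares is Lemma A.3. ∎

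**Proof of Theorem 4.2.** Let $P_k$ project onto the first $k$ coordinates of $\mathbb R^d$, and put $s_{d+1}=0$.

*Step 1: the size of the shift.* Let $H$ be $\Sigma_{\rm S}^{-1/2}$ times the first $d$ rows of $M_{\mathbb Q}-M_{\rm S}$. With the coupling above, $M_{\mathbb Q}-M'=\mathbb E[\Delta\xi^\top+\xi'\Delta^\top]$. Hence
$$|u^\top(M_{\mathbb Q}-M_{\rm S})v|\le\varepsilon\|u\|_{M_{\rm S}}\|v\|_{M_{\rm S}}+\delta\|u\|\|v\|_{M_{\mathbb Q}}+\sqrt2\,\delta\|u\|_{M_{\rm S}}\|v\| .$$
Take $u=(\Sigma_{\rm S}^{-1/2}a,0)$, where $a$ is a unit vector with $P_ia=0$. Then $\|u\|_{M_{\rm S}}=1$ and $\delta\|u\|\le\sqrt{s_{i+1}}$. Together with (A.4), this gives, for $0\le i\le d$,
$$\|(I-P_i)Hv\|\le(\varepsilon+2\sqrt{s_{i+1}})\|v\|_{M_{\rm S}}+3\delta\|v\| . \tag{A.5}$$
In particular, $H_0=\Sigma_{\rm S}^{-1/2}\Sigma_{\mathbb Q}\Sigma_{\rm S}^{-1/2}-I$ satisfies $\|H_0\|\le\varepsilon+5\sqrt{s_1}\le1/5$.

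Put $z^j=\Sigma_{\rm S}^{1/2}(\beta^j-\beta_{\mathbb Q})$ and $\omega_j=\mathbb E\|z^j\|^2$. Then $\mathbb E\,\mathcal E_{\mathbb Q}(\beta^j)\le\frac65\omega_j$. Since $(I+H_0)z^0=Hw_{\rm S}$, (A.5) yields
$$\omega_0\lesssim(\varepsilon^2+s_1)\sigma_{\rm S}^2+\rho\|w_{\rm S}\|^2\lesssim V . \tag{A.6}$$

*Step 2: the recursion.* Fix $\beta$, and let $z=\Sigma_{\rm S}^{1/2}(\beta-\beta_{\mathbb Q})$ and $g=\Sigma_{\rm S}^{-1/2}\widehat M(\xi)w(\beta)$. The definition of the splice gives $\mathbb Eg=z+Lz-f$, where
$$L=H_0-(I-P_k)H_0(I-P_\ell),\qquad f=(I-P_k)H\,w\big((I-P_\ell)\beta_{\mathbb Q}\big).$$
Note that $\|L\|\le2/5$.

The random part of $g_i$ is $\lambda_i^{-1/2}X_i\,\xi^\top w(\beta)$ for $i\le k$, and $\lambda_i^{-1/2}X_i\,X^\top P_\ell\beta$ for $i>k$. Any two linear functions $A,B$ of $\xi$ satisfy $\mathbb E[A^2B^2]\le\kappa\,\mathbb EA^2\,\mathbb EB^2$. Therefore
$$\mathbb E\|g-\mathbb Eg\|^2\le3\kappa(\nu+D\|z\|^2),\qquad\nu=k\sigma_{\mathbb Q}^2+d\|P_\ell\beta_{\mathbb Q}\|^2_{\Sigma_{\rm S}} .$$

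Suppose that $D\ge1$. Then $\gamma_j\le1$ and $3\kappa D\gamma_j\le1/10$. For $\gamma\le1$ we have $\|z-\gamma\mathbb Eg\|\le(1-\frac35\gamma)\|z\|+\gamma\|f\|$. By convexity, its square is at most $(1-\frac35\gamma)\|z\|^2+2\gamma\|f\|^2$. Adding the variance gives
$$\omega_j\le(1-\gamma_j/2)\,\omega_{j-1}+2\gamma_j\|f\|^2+3\kappa\gamma_j^2\nu .$$
With $m_j=j+120\kappa D$, this implies $m_j^2\omega_j\le m_{j-1}^2\omega_{j-1}+8m_j\|f\|^2+48\kappa\nu$. Summing over $j$,
$$\omega_n\lesssim\frac Dn\,\omega_0+\|f\|^2+\frac\nu n . \tag{A.7}$$
If $D=0$, the expert stays at $\beta_{\rm S}$, where $g=0$. Then $(I+L)z^0=f$, and (A.7) holds again.

*Step 3: the thresholds.* Put $\pi_n=\max_i\min\{s_i,i/n\}\le\min\{s_1,t\}$. Since $h\in[n\rho,2n\rho]$, the definitions of $k$ and $\ell$ give
$$k/n\le2\pi_n,\qquad s_{k+1}\le\pi_n,\qquad t\le2s_i\ \ (i\le\ell),\qquad s_i\le t\ \ (i>\ell).$$
Hence $D/n\le2\min\{s_1,t\}$. Moreover, with $\Psi(\beta)=\sum_i\lambda_i\beta_i^2\min\{s_i,t\}$,
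$$t\|P_\ell\beta\|^2_{\Sigma_{\rm S}}+\rho\|(I-P_\ell)\beta\|^2\le2\Psi(\beta).$$

The vector $v=w((I-P_\ell)\beta_{\mathbb Q})$ satisfies $\|v\|^2_{M_{\rm S}}\le2(\sigma_{\rm S}^2+\omega_0)+2\|P_\ell\beta_{\mathbb Q}\|^2_{\Sigma_{\rm S}}$. Apply (A.5) with $i=k$, and use $\varepsilon^2+s_{k+1}\le2t$ and $\sigma_{\mathbb Q}^2\le3V$. We obtain
$$\|f\|^2+\nu/n\lesssim(\varepsilon^2+\pi_n)V+\rho+\Psi(\beta_{\mathbb Q}).$$
Also $\Psi(\beta_{\mathbb Q})\le2\Psi(\beta_{\rm S})+2\min\{s_1,t\}\,\omega_0$. Thus (A.7) becomes
$$\omega_n\lesssim\varepsilon^2V+r_{\rm leak}(n)+r_{\rm shear}(n)+\min\{s_1,t\}\,\omega_0 .$$
By (A.6), the last term is $\lesssim\varepsilon^2V+r_{\rm mask}(n)+\min\{1,t\}\rho\|w_{\rm S}\|^2$. Finally, $\min\{1,t\}\rho\|w_{\rm S}\|^2\le r_{\rm shear}(n)$, because $s_i\min\{1,t\}\le\min\{s_i,t\}$. ∎

### A.3. Proof of Section 5

**Proof of Theorem 5.1.** Let $n'=\lfloor n/2\rfloor$. Some element of $\mathcal H$ gives the same pair $(k,\ell)$ as some $h\in[n'\rho,2n'\rho]$. Indeed, the grid is dyadic, and the pair is constant for $h<\lambda_1$ and for $h\ge d\lambda_d$.

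Likewise, some expert has objective value at most $2V$ in (2). If $\rho\le\lambda_1$, take $\beta_{\rm S}$, which is the spliced expert for $h=\lambda_1/2$. If $\rho\ge\lambda_d$, take zero. Otherwise take the ridge predictor with a penalty in $[\rho,2\rho]$. By the proof of the upper bound in Theorem 3.1, one fixed expert $\beta^\circ$ therefore has expected excess risk $\lesssim r(n')\lesssim r(n)$.

Follow $\beta^\circ$ through the tournament. Condition on the earlier rounds, and apply Lemma A.3 with $m=1$, $F=(\beta'-\beta)^\top X$ and $R=Y-\beta^\top X$. The output of a match has expected loss at most $1+Cq/n$ times the smaller of the losses of its two inputs. For $n\ge Cq^2$, the $q$ rounds give
$$\sigma_{\mathbb Q}^2+\mathbb E\,\mathcal E_{\mathbb Q}(\widehat\beta)\le(1+Cq^2/n)\big(\sigma_{\mathbb Q}^2+\mathbb E\,\mathcal E_{\mathbb Q}(\beta^\circ)\big),$$
which proves the claim. ∎

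### A.4. Proof of Section 6

**Proof of Proposition 6.1.** Let $\mathbb Q$ be the law of $(X+n^{-1/2}Ye_1,Y)$, where $(X,Y)\sim\mathcal N(0,M_{\rm S})$. It lies in $\mathbb B_{1/n,0}$. Let $\widehat c$ be the empirical target cross moment of the covariates and the response. As $n\to\infty$, we have $\sqrt n\,\Sigma_{\rm S}^{1/2}\beta_{\mathbb Q}\to\sqrt d\,e_1$, and $\zeta=\sqrt n\,\Sigma_{\rm S}^{-1/2}\widehat c$ converges in law to $\mathcal N(\sqrt d\,e_1,I)$.

We use the formulas in Propositions 4.1–4.4 of Taskesen et al. (2021). Give the source the weight $\tau\in[0,1]$, and let $\widehat M_{\rm T}$ be the empirical target second moment matrix. By the closed forms, both barycenters have mean $\mu_\tau=O_P(n^{-1/2})$ and covariance
$$\Gamma_\tau=\tau M_{\rm S}+(1-\tau)\widehat M_{\rm T}+O_P(1/n),$$
uniformly in $\tau$.

The first-order conditions identify the robust experts. The Wasserstein expert is a ridge solution for $\Gamma_\tau+\mu_\tau\mu_\tau^\top$, with some penalty $\eta\ge0$. The Kullback-Leibler expert is the least squares solution for $\Gamma_\tau+a\mu_\tau\mu_\tau^\top$, with some $a\in(0,1]$. Since $\beta_{\rm S}=0$, these experts and the convex combination experts all have the form
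$$(1-\tau)(\Sigma_{\rm S}+\eta I)^{-1}\widehat c+O_P(1/n),$$
uniformly in $\tau$ and $\eta\ge0$.

The factor $\lambda_i/(\lambda_i+\eta)$ is nondecreasing in $\lambda_i$, and convex combinations preserve this ordering. Uniformly over $\beta\in\mathcal C_n$, we therefore have
$$n\,\mathcal E_{\mathbb Q}(\beta)=(\phi_1\zeta_1-\sqrt d)^2+\phi_2^2\sum_{i\ge2}\zeta_i^2+o_P(1)$$
for some $0\le\phi_1\le\phi_2\le1$.

The event that $|\zeta_1|\le2\sqrt d$ and $\sum_{i\ge2}\zeta_i^2\ge d/4$ has limiting probability bounded below by a universal constant. On this event, the first term is at least $d/4$ if $\phi_1\le1/4$. Otherwise $\phi_2>1/4$, and the second term is at least $d/64$. The claim follows for all large $n$. ∎
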